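# The Optimal Margin in the Sherali-Adams Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleming, Göös, Grosser and Robere proved that a CNF formula $\mathcal C$ of width at most $d$ has a degree-$d$ Sherali-Adams refutation exactly when $\mathrm{viol}_{\mathcal C}-\varepsilon$ is a degree-$d$ conical junta for some $\varepsilon>0$. Here $\mathrm{viol}_{\mathcal C}$ counts falsified clauses. We determine how small $\varepsilon$ must be. For $n$ variables and $3\le d\le n-60$, one can always take $\log(1/\varepsilon)\le(7n/d)^{d-1}$, while some formula of width at most $d$ forces $\log(1/\varepsilon)\ge\lfloor n/(d+60)\rfloor^{d-1}$. The worst case is thus $\varepsilon=2^{-\Theta(n^{d-1})}$ for each fixed $d\ge3$, and it is doubly exponentially small for $d=\lfloor n/3\rfloor$. Earlier work placed $\log(1/\varepsilon)$ between $n^{\Omega(1)}$ and $n^{O(d)}$.

We also show that raising the degree need not help. For fixed $d\ge3$ and $0<\delta<1/3$, we construct 3-CNF formulas of size $O(n)$ for which the conical junta degree of $\mathrm{viol}_{\mathcal C}-\varepsilon$ drops from more than $n^\delta$ to at most $d$ as $\log(1/\varepsilon)$ passes $(1\pm o(1))B$, where $B=\Theta(n^{(1-2\delta)(d-2)})$.

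## 1 Introduction

The Sherali-Adams hierarchy [17] tightens a linear relaxation by asking for consistent probability distributions on all small sets of variables. When no such distributions respect the clauses of a CNF formula, linear programming duality supplies a certificate of unsatisfiability. These certificates form a proof system that simulates Resolution [3].

Such a proof is usually measured by its degree and its number of terms. The magnitude of its coefficients is a third resource, and Göös et al. [5] showed that restricting it makes the system weaker. This paper determines how much of this resource a degree-$d$ proof can need.

### 1.1 The Margin of a Refutation

For a CNF formula $\mathcal C=C_1\wedge\dots\wedge C_m$, let $\overline C_i$ be the conjunction that detects a violation of $C_i$, and put $\mathrm{viol}_{\mathcal C}=\sum_i\overline C_i$. A *conical junta* is a sum of conjunctions with non-negative weights. Our starting point is the normal form of Fleming, Göös, Grosser and Robere.

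**Theorem 1.1** ([4, Theorem 1.5]). *A CNF formula $\mathcal C$ of width at most $d$ has a degree-$d$ Sherali-Adams refutation if and only if $\mathrm{viol}_{\mathcal C}-\varepsilon$ is a conical junta of degree at most $d$ for some $\varepsilon>0$.*

The theorem leaves $\varepsilon$ unspecified. For $d$ at least the width of $\mathcal C$, define the *margin*
$$\mathrm{mar}_d(\mathcal C):=\max\{\varepsilon\ge0:\ \mathrm{viol}_{\mathcal C}-\varepsilon\text{ is a conical junta of degree at most }d\}.$$
It is the optimum of the degree-$d$ relaxation for minimizing the number of falsified clauses. A small margin forces large coefficients in every degree-$d$ refutation (Lemma 3.1).

Fleming et al. [4] showed that pebbling formulas have margin below $0.99$ up to polynomial degree, although they have constant-width Resolution refutations. The closest work to ours is that of Göös et al. [5]. Their Theorem 1 gives formulas with constant-width Resolution refutations and margin $\exp(-n^{\Omega(1)})$ in degree $n^{o(1)}$. Their Appendix A shows that coefficients of magnitude $\exp(n^{O(d)})$ always suffice in degree $d$. To our knowledge these are the best previous bounds for Sherali-Adams on CNF formulas.

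In a different direction, Part [11] removed the factor $2^d$ from the size bound that accompanies Theorem 1.1, with size counting conjunctions. For Sum-of-Squares, doubly exponential coefficients were shown to be necessary in [10, 13, 7], for polynomial systems that do not come from CNF formulas.

### 1.2 Our Results

**The Optimal Margin.** Our main result is a sharp quantitative form of Theorem 1.1, consisting of the next two theorems. Logarithms are base 2.

**Theorem 1.2.** *Let $3\le d\le n$, and let $\mathcal C$ be an $n$-variable CNF formula of width at most $d$ with a degree-$d$ Sherali-Adams refutation. Then*
$$\log\frac1{\mathrm{mar}_d(\mathcal C)}\le\Big(\frac d2+1\Big)\binom n{\le d-1}\le\Big(\frac{7n}d\Big)^{d-1}.$$
*Moreover, any degree-$d$ representation with $\varepsilon>0$ can be reweighted, without adding conjunctions, so that its $\varepsilon$ obeys this bound.*

**Theorem 1.3.** *For all $3\le d\le n-60$ there is an $n$-variable CNF formula $\mathcal C$ of width at most $d$, with a degree-$d$ Sherali-Adams refutation, such that*
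$$\log\frac1{\mathrm{mar}_d(\mathcal C)}\ge\Big\lfloor\frac n{d+60}\Big\rfloor^{d-1}.$$

We make three comments. First, for $3\le d\le n/2-60$ the worst case of $\log(1/\varepsilon)$ is $(\Theta(n/d))^{d-1}$. For fixed $d$ this determines the number of bits up to a constant factor. Second, because Theorem 1.2 only changes weights, it holds simultaneously with the size bounds of [4, 11]. Third, the exponent is $d-1$ even though the underlying linear program has dimension about $n^d$.

**A Threshold in $\varepsilon$.** The formula in Theorem 1.3 can have $n^{\Theta(d)}$ clauses, and the theorem says nothing about degree $d+1$. Our second result gives explicit linear-size 3-CNF formulas whose margin hardly moves over a long range of degrees.

**Theorem 1.4.** *There is an absolute constant $K$ such that the following holds for all integers $3\le d\le D$ and $L\ge1$. Put $n=KdLD^2$ and $B=L^{d-2}$. There is an explicit 3-CNF formula $\mathcal C$ with at most $n$ variables and at most $n$ clauses such that*
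$$n^{-O(d)}\,2^{-B}\le\mathrm{mar}_d(\mathcal C)\le\mathrm{mar}_D(\mathcal C)\le n^{O(1)}\,2^{D-B}.$$

Taking $D=\lceil n^\delta\rceil$ gives the threshold stated in the abstract. Taking $d=D=L$ gives 3-CNF formulas whose degree-$d$ margin is positive but doubly exponentially small in a power of the formula size. For fixed $d$ and $D$ we obtain $\Omega(n^{d-2})$ bits. We do not know whether the loss of one in the exponent is necessary.

**Formulas That Are Easy for Resolution.** The separations in [4, 5] use formulas with narrow Resolution refutations. For that class we find the exponent up to a constant factor, by combining [5] with Razborov's hardness condensation [15].

**Theorem 1.5.** *For each $0<\delta\le1/2$ there are $c>0$ and $d_0$ such that the following holds for all large $n$ and all $d_0\le d\le n^{\delta/2}$. Some $n$-variable CNF formula $\mathcal C$ of width at most $d$ has a Resolution refutation of width at most $d$ and satisfies $\mathrm{mar}_{\lfloor n^{1-\delta}\rfloor}(\mathcal C)\le2^{-n^{cd}}$.*

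Resolution width $d$ implies Sherali-Adams degree at most $d+1$ [3]. So by Theorem 1.2 this bound is optimal apart from the value of $c$.

### 1.3 Paper Outline

Section 2 fixes notation. Section 3 proves Theorem 1.2 and relates margins to coefficients. Section 4 proves Theorems 1.3, 1.4 and 1.5 in three independent subsections.

## 2 Preliminaries

**Conical Juntas and Sherali-Adams.** Polynomials in boolean variables are multilinear and are identified with functions on $\{0,1\}^n$. The degree of a conical junta is the largest number of literals in one of its conjunctions. Every non-negative function of at most $d$ variables is a conical junta of degree at most $d$. The *weight* of a linear combination is the sum of the absolute values of its coefficients. We write $\chi_S=\prod_{i\in S}(1-2x_i)$.

A degree-$d$ *Sherali-Adams refutation* of $\mathcal C$ is an identity $\sum_i\mathcal J_i\overline C_i=1+\mathcal J$, where the $\mathcal J_i$ and $\mathcal J$ are conical juntas and all conjunctions in $\mathcal J_i\overline C_i$ and $\mathcal J$ have degree at most $d$.

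Suppose $\mathcal C$ has $m$ clauses and $\mathrm{viol}_{\mathcal C}-\varepsilon=\sum_J\lambda_JJ$ is a conical junta of degree at most $d$, with $\varepsilon\ge0$. Averaging over the cube gives
$$\varepsilon\le m\qquad\text{and}\qquad\sum_J\lambda_J\le2^dm.\tag{1}$$

**Pseudo-expectations.** Let $\mathcal P_{n,d}$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $d$ such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[J]\ge0$ for all conjunctions $J$ of degree at most $d$. Its members satisfy $|\tilde{\mathbb E}[\chi_S]|\le1$, so it is a polytope. Linear programming duality gives
$$\mathrm{mar}_d(\mathcal C)=\min_{\tilde{\mathbb E}\in\mathcal P_{n,d}}\tilde{\mathbb E}[\mathrm{viol}_{\mathcal C}].\tag{2}$$

## 3 Upper Bounds

We apply Cramer's rule to a basic solution of a linear program. The saving over the generic estimate is that monomials of degree exactly $d$ contribute almost nothing to the determinant.

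*Proof of Theorem 1.2.* Consider the non-negative solutions $(\lambda,\varepsilon)$ of
$$\sum_J\lambda_JJ+\varepsilon=\mathrm{viol}_{\mathcal C},$$
where $J$ ranges over conjunctions of degree at most $d$. This is an integer system with one equation per monomial of degree at most $d$. It has full row rank, since monomials are conjunctions. By (1) its non-negative solutions form a polytope.

Take any solution with $\varepsilon>0$; Theorem 1.1 provides one. It lies in the face on which its unused conjunctions have weight zero, and some vertex of that face also has $\varepsilon>0$. This vertex is a basic solution for a nonsingular square submatrix $A$. By Cramer's rule, its $\varepsilon$ is at least $1/|\det A|$.

Let $S$ be a set of $d$ variables. The row of the monomial $\prod_{i\in S}x_i$ has entries $\pm1$ in the columns of conjunctions whose variable set is exactly $S$, and zeros elsewhere. At least one such column occurs in $A$. Choose one, and add or subtract it from the other such columns to clear the rest of the row. Different sets $S$ involve disjoint groups of columns, so we can do this for all $S$.

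Expanding along the cleared rows leaves a minor of order $\binom n{\le d-1}$. Each of its columns has Euclidean norm at most $2\cdot2^{d/2}$, because a conjunction has at most $2^d$ monomials, each with coefficient $\pm1$. Hadamard's inequality gives the first bound. The second follows from $\binom n{\le d-1}\le(en/(d-1))^{d-1}$, together with $d/(d-1)\le3/2$ and $(d/2+1)^{1/(d-1)}<1.6$. ∎

The next lemma is the argument of [4] with the coefficients recorded.

**Lemma 3.1.** *Let $\mathcal C$ have width at most $d$. Suppose $\sum_iq_i\overline C_i=1+\mathcal J$, where $\mathcal J$ is a conical junta of degree at most $d$. Suppose also that each $q_i$ is a real combination, of weight at most $\Lambda$, of conjunctions $J$ with $\deg(J\overline C_i)\le d$. Then $\mathrm{mar}_d(\mathcal C)\ge1/\Lambda$.*

*Proof.* For each term $\lambda J$ of $q_i$, the function $(|\lambda|-\lambda J)\overline C_i$ is non-negative and depends on at most $d$ variables. Hence $\Lambda\,\mathrm{viol}_{\mathcal C}-1=\sum_i(\Lambda-q_i)\overline C_i+\mathcal J$ is a conical junta of degree at most $d$. ∎

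## 4 Lower Bounds

### 4.1 A Matching Lower Bound in Degree $d$

It is enough to find a face of $\mathcal P_{n,d}$ on which some event is possible but always very unlikely.

**Lemma 4.1.** *Let $\mathcal F$ be a face of $\mathcal P_{n,d}$, and let $I$ be a $\{0,1\}$-valued function of at most $d$ variables. If $0<\max_{\tilde{\mathbb E}\in\mathcal F}\tilde{\mathbb E}[I]\le\theta$, then some $n$-variable CNF formula of width at most $d$ has $0<\mathrm{mar}_d\le\theta$.*

*Proof.* The maximum is attained at a vertex $\tilde{\mathbb E}^*$ of $\mathcal P_{n,d}$. Since $I$ is a sum of conjunctions, one of them, say $J^*$, has $0<\tilde{\mathbb E}^*[J^*]\le\theta$. Let $\mathcal Z$ be the set of conjunctions of degree at most $d$ on which $\tilde{\mathbb E}^*$ vanishes. As $\tilde{\mathbb E}^*$ is a vertex, no other member of $\mathcal P_{n,d}$ vanishes on all of $\mathcal Z$.

Let $\mathcal C$ consist of the negations of the members of $\mathcal Z\cup\{J^*\}$. Then $\tilde{\mathbb E}^*[\mathrm{viol}_{\mathcal C}]\le\theta$, and no pseudo-expectation vanishes on $\mathrm{viol}_{\mathcal C}$. Now apply (2). ∎

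Our face encodes a chain of $k^{d-1}$ halvings, where $k=\lfloor n/(d+60)\rfloor$. Průša and Werner [12] encoded arithmetic in local marginal constraints. Packing a long halving chain onto few vertices is also the idea behind Newman's complexes with large torsion [9]. The additional difficulty here is non-negativity: the packing creates many unintended interactions, and each of them must leave a valid local distribution. We give them slack with a quadratic potential, in the spirit of Behrend [1].

*Proof of Theorem 1.3.* In this proof each variable $x$ stands for its $\pm1$ version $1-2x$.

**The halving chain.** For $0\le i\le k+1$, introduce *row* variables $a_i,a_i',u_i^0,u_i^1$, each with *position* $\rho=2i$. For $0\le j\le k$, introduce *column* variables $b_j,b_j',e_j$, each with position $\rho=j$. A *square* is a difference of two rows times a difference of two columns. Its *corners* are the four row-column pairs involved. The *port* of the cell $(i,j)$ is the square $Q_{ij}=(a_i-a_i')(b_j-b_j')$.

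The *snake* is the path of cells
$$(0,0),(1,0),(1,1),\dots,(1,k),(2,k),\dots,(2,0),(3,0),\dots$$
that sweeps the lines $i=1,\dots,k$ and ends with one step into line $k+1$. Its two end cells are the *terminals*. It has $k^2$ horizontal steps and $k+1$ vertical steps, and it may be walked in either direction. We attach squares to each step of a walk.

- A vertical step between $(i,j)$ and $(i+1,j)$ gets the squares $(a_i-a_{i+1})(b_j-b_j')$ and $(a_i'-a_{i+1}')(b_j-b_j')$. Their difference is $Q_{ij}-Q_{i+1,j}$.
- For a horizontal step between $(i,j-1)$ and $(i,j)$, write $a=a_i$, $a'=a_i'$, $u=u_i^{j\bmod2}$ and $e=e_j$. Let $b,b'$ be the columns of the port $Q_{\rm old}$ being left, and $\tilde b,\tilde b'$ those of the port $Q_{\rm new}$ being entered. The step gets the six squares
$$\begin{aligned}S_1&=(a-u)(b-e),&S_3&=(u-a')(b-\tilde b),&S_5&=(a-a')(e-\tilde b),\\S_2&=(a-u)(\tilde b-\tilde b'),&S_4&=(u-a')(e-\tilde b'),&S_6&=(a-a')(b'-\tilde b').\end{aligned}$$

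Expanding gives
$$S_1-S_2+S_3-S_4+S_5-S_6=Q_{\rm old}-2Q_{\rm new}.\tag{3}$$

**Rounds.** Introduce $d-3$ groups of $k$ *address variables*. An *address* is a set with one variable from each group; for $d=3$ the only address is empty. List the $k^{d-3}$ addresses as $M_0,M_1,\dots$ in Gray code order, so that consecutive addresses differ in one group. Put $\chi_\ell=\chi_{M_\ell}$.

*Round* $\ell$ walks the snake forwards if $\ell$ is even and backwards if $\ell$ is odd. Each round after the first therefore starts where the previous one stopped. The squares of a round are those attached to its steps. The last round has one more square $Q^*$, the port at which it stops.

**Apexes.** Each square of a round receives an *apex* variable. Even and odd rounds draw their apexes from two disjoint pools. The square $S_\tau$ of the step between $(i,j-1)$ and $(i,j)$ receives the apex $c_{\tau,2i+j}$, with position $\rho=2i+j$. Every other square of the round receives an apex of its own. If two squares of a round share an apex, their indices satisfy $i\ne i'$ and $|j-j'|\ge2$, so they share no row or column.

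Each pool has size at most $6(3k-2)+2(k+1)+1\le20k$. The total number of variables is at most $(d-3)k+4(k+2)+3(k+1)+40k\le n$. Pad with unused variables to reach $n$.

**The face.** We define certain $(d-1)$-sets $T$, called *tiles*, each with a signed parity $\phi_T=\pm\chi_T$. We also define certain $d$-sets, called *joints*.

- Let $(a,b)$ be a corner of a square of round $\ell$ with apex $c$. Then $M_\ell\cup\{a,b,c\}$ is a joint. The sets $M_\ell\cup\{a,b\}$, $M_\ell\cup\{b,c\}$ and $M_\ell\cup\{a,c\}$ are tiles, with signed parities $\chi_\ell ab$, $\chi_\ell bc$ and $(-1)^\ell\chi_\ell ac$.
- Let $(a,b)$ be a corner of the port at which round $\ell$ stops and round $\ell+1$ starts. Then $M_\ell\cup M_{\ell+1}\cup\{a,b\}$ is a *link joint*. The set $T=M_\ell\cup M_{\ell+1}\cup\{a\}$ is a *link tile*, with $\phi_T=\chi_T$.

**Claim 4.2.** *Every $d$-set contains at most three tiles, and every joint contains three. Any other $d$-set with three tiles has the form $M_\ell\cup\{a,b,c\}$, where the row $a$ and the column $b$ belong to two different horizontal squares of round $\ell$ with apex $c$.*

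For a joint $S$, let $I_S=\prod_{T\subset S}(1+\phi_T)/2$, where the product is over its three tiles. Write $Q^*=Q_{ij}$, and let $S^*$ be the joint of $Q^*$ at the corner $(a_i,b_j)$. Define the face
$$\mathcal F=\{\tilde{\mathbb E}\in\mathcal P_{n,d}:\ \tilde{\mathbb E}[I_S]=0\text{ for all joints }S\ne S^*\}.$$

**Claim 4.3.** *Every $\tilde{\mathbb E}\in\mathcal F$ has $\tilde{\mathbb E}[I_{S^*}]\le2^{-k^{d-1}}$.*

**Claim 4.4.** *Some $\tilde{\mathbb E}\in\mathcal F$ has $\tilde{\mathbb E}[I_{S^*}]>0$.*

Given the claims, Lemma 4.1 yields a formula with $0<\mathrm{mar}_d\le2^{-k^{d-1}}$. By Theorem 1.1 it has a degree-$d$ refutation. ∎

*Proof of Claim 4.2.* Joints contain three tiles by construction. A $d$-set $S$ that contains a tile has three, two or one non-address variables.

Suppose it has three. Its address variables form some $M_\ell$, and its tiles correspond to pairs among the other three variables. If all three pairs give tiles, the variables are a row $a$, a column $b$ and an apex $c$. Both $a$ and $b$ then lie in squares with apex $c$. If these squares coincide, $S$ is a joint. Otherwise $S$ has the exceptional form in the claim.

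Suppose it has two. Its $d-2$ address variables contain at most two addresses, so $S$ contains at most two ordinary tiles. It also contains at most one link tile per row variable. Two rows never lie in a common tile. So there are at most three tiles, and three occur only if $S=M_\ell\cup M_{\ell+1}\cup\{a,x\}$, where $a$ is a row of the terminal port shared by the two rounds and $\{a,x\}$ gives a tile in both. The variable $x$ is not an apex, since the pools are disjoint. A terminal row meets only the two columns of its port. Hence $S$ is a link joint.

Suppose it has one. Then $S$ contains only link tiles, and at most four addresses. Consecutive links use different terminals, so the links that use a given row involve disjoint pairs of addresses. Thus $S$ contains at most two tiles. ∎

*Proof of Claim 4.3.* Put $g_\ell=\chi_\ell+(-1)^\ell$. Consider a square $Q$ of round $\ell$ and its joint $S$ at the corner $(a,b)$. In the expansion of $8I_S$, the terms containing both $a$ and $b$ add up to $g_\ell ab$. Sum over the four corners, using the signs with which they appear in $Q$. All other terms cancel, and the result is $g_\ell Q$. Therefore $\tilde{\mathbb E}[g_\ell Q]=0$ for every square attached to a step. In the last round we also get $\tilde{\mathbb E}[g_\ell Q^*]=8\tilde{\mathbb E}[I_{S^*}]$.

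For a link joint, the terms of $8I_S$ containing both $a$ and $b$ add up to $(\chi_\ell+\chi_{\ell+1})ab=(g_\ell+g_{\ell+1})ab$. The same summation gives $\tilde{\mathbb E}[g_{\ell+1}Q]=-\tilde{\mathbb E}[g_\ell Q]$ for the shared port $Q$.

Now follow $|\tilde{\mathbb E}[g_\ell Q_{ij}]|$ through all the rounds. It starts at a value of at most 8, since $g_0Q_{00}$ is a sum of eight signed parities. Vertical steps and links preserve it. By (3), each of the $k^{d-1}$ horizontal steps halves it. Its final value is $8\tilde{\mathbb E}[I_{S^*}]$. ∎

*Proof of Claim 4.4.* We will give each tile a number $p_T\in(0,1/2)$. Define $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[\phi_T]=-p_T$, and let $\tilde{\mathbb E}$ vanish on all other parities. For a function $F$ of the variables in a $d$-set $S$, we then have
$$\tilde{\mathbb E}[F]=\mathbb E_x\Big[F(x)\Big(1-\sum_{T\subset S}p_T\phi_T(x)\Big)\Big],$$
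where $x$ is uniform. Call $\sum_{T\subset S}p_T$ the *load* of $S$. If all loads are at most 1, then $\tilde{\mathbb E}\in\mathcal P_{n,d}$. For a joint, $\tilde{\mathbb E}[I_S]=(1-\mathrm{load}(S))\,\mathbb E[I_S]$. Moreover, $\mathbb E[I_{S^*}]$ equals $1/4$ if $d=3$ and $1/8$ otherwise.

By Claim 4.2, it suffices to give load exactly 1 to the joints other than $S^*$, and load below 1 to $S^*$ and to the exceptional sets.

*Initial values.* Let $\lambda>0$ be small. We omit the address from the notation. For a row $a$ and a column $b$, put
$$p_{ab}=\tfrac13-2\lambda\rho(a)\rho(b).$$
For a horizontal apex $c$ of position $t$, put
$$p_{ac}=\tfrac13-\lambda(\rho(a)-t)(\rho(a)-t+1),\qquad p_{bc}=\tfrac13-\lambda\rho(b)(\rho(b)-2t+1).$$
These three numbers add up to $1-\lambda s(s+1)$, where $s=\rho(a)+\rho(b)-t$. At a joint, $s\in\{-1,0\}$, so the load is 1. At an exceptional set, $a$ and $b$ come from steps with $|j-j'|\ge2$, and $s\in\{j'-j-1,\,j'-j\}$. So the load there is at most $1-2\lambda$.

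In vertical squares, in $Q^*$ and in the ports used by links, the two columns have a common position $j$. For the apex $c$ of a vertical square or of $Q^*$, put $p_{ac}=\frac13+2\lambda\rho(a)j$ and $p_{bc}=\frac13$. Give a link tile with row $a$ the value $\frac13+4\lambda\rho(a)j$. Every joint now has load 1. Fix $\lambda$ small enough that all values lie in $(0,1/2)$.

*Perturbation.* Assign a number to each cell in each round, working backwards from $-1$ at the final cell. Double the number across horizontal steps, keep it across vertical steps, and negate it across links.

For round $\ell$, define a function $X_\ell$ on row-column pairs. Let $X_\ell(a_i,b_j)$ be the number of the cell $(i,j)$ of the snake. For a horizontal step entering a cell with number $\xi$, let
$$X_\ell(a,e)=X_\ell(u,b)=X_\ell(u,\tilde b)=\xi.$$
All other entries are zero. There is no conflict, since consecutive steps use different rows $u$. On a horizontal step the entries are:

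| | $b$ | $b'$ | $e$ | $\tilde b$ | $\tilde b'$ |
|---|---|---|---|---|---|
| $a$ | $2\xi$ | $0$ | $\xi$ | $\xi$ | $0$ |
| $u$ | $\xi$ | $0$ | $0$ | $\xi$ | $0$ |
| $a'$ | $0$ | $0$ | $0$ | $0$ | $0$ |

The alternating sum of $X_\ell$ vanishes on each of $S_1,\dots,S_6$, and also on the vertical squares. On the corners of any such square we can therefore write $X_\ell(a,b)=r(a)+r'(b)$.

For a small $\nu>0$, add $\nu X_\ell(a,b)$ to each $p_{ab}$ of round $\ell$. For each square attached to a step, with apex $c$, subtract $\nu r(a)$ from $p_{ac}$ and $\nu r'(b)$ from $p_{bc}$. This is well defined because a tile containing an apex belongs to only one square.

The joints of these squares keep load 1. So do the link joints, since $X_{\ell+1}=-X_\ell$ on the shared port. At $Q^*$, the load of $S^*$ becomes $1-\nu$ and the other three loads remain 1. For small enough $\nu$, all values stay in $(0,1/2)$ and the exceptional loads stay below 1. ∎

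### 4.2 A Threshold for 3-CNF Formulas

We translate real polynomial equations into clauses, in such a way that an approximate real solution forces a small margin. Raghavendra and Weitz [13], and then Hakoniemi [7], represent a real unknown by a long sum of boolean variables. We use that idea too. Their constraints involve entire sums, however, so they are not clauses. We certify each equation by an integer flow on a product of expanders, and we hide the unavoidable defect as in lower bounds for Tseitin formulas [6].

Call a polynomial in $y_1,\dots,y_r$ *basic* if it is a sum of at most three terms $\pm y_ay_b$ with $0\le a,b\le r$, where $y_0=1$.

**Lemma 4.5.** *Let $P_1,\dots,P_N$ be basic polynomials that together involve $y_1,\dots,y_r$, and let $D\ge3$. There are an explicit 3-CNF formula $\mathcal C$ with $O(ND^2)$ variables and $m=O(ND^2)$ clauses, and affine forms $Y_1,\dots,Y_r$ of weight $O(D)$ in its variables, such that:*

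1. *Each $P_\gamma(Y)$ is a linear combination of the $\overline C_i$ of weight $O(D^2)$.*
2. *If some $y\in[0,1]^r$ has $|P_\gamma(y)|\le\eta$ for all $\gamma$, then $\mathrm{mar}_D(\mathcal C)=O(2^DDm\eta)$.*

*Proof.* **The graph.** Let $G=(V,E)$ be an explicit loopless multigraph with maximum degree at most an absolute constant $\Delta\ge3$ and with $w=5\Delta^2D$ vertices. We require that at least $2|U|$ edges leave each set $U$ of at most $w/2$ vertices; standard expanders with repeated edges have this property [8]. In particular, every edge lies on a cycle. Write $E(U)$ for the set of edges touching $U$.

For $A\subseteq E$ with $|A|<w$, let $\mathrm{cl}(A)$ be the union of the components of $G-A$ of size at most $w/2$. An edge of $A$ leaves at most two of these components, so $|\mathrm{cl}(A)|\le|A|$. The remaining vertices form a single component. If $A\subseteq A'$, then $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$.

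Orient the edges, and let $\partial\in\mathbb Z^{V\times E}$ be the signed incidence matrix. Its columns sum to zero. Let $\delta_u$ be the unit vector at $u$, and fix a root $o\in V$. A simple path between $u$ and $u'$ gives a *path flow* $\pi\in\{0,\pm1\}^E$ with $\partial\pi=\delta_u-\delta_{u'}$.

**The formula.** We use integer unknowns $z^a\in\mathbb Z^V$ for $1\le a\le r$, and we put $z^0=\delta_o$. For each $P_\gamma=\sum\pm y_ay_b$ we use further unknowns $g^\gamma\in\mathbb Z^{E\times V}$ and $h^\gamma\in\mathbb Z^{V\times E}$. We impose the $w^2$ entries of the matrix equation
$$\sum\pm z^a(z^b)^\top=\partial g^\gamma+h^\gamma\partial^\top.\tag{4}$$
Encode each unknown as an affine function of $O(1)$ bits, with range covering the integers in $[-5\Delta,5\Delta]$. Entry $(u,u')$ of (4) is then an equation $H=0$ of degree at most two in $O(1)$ bits $x$.

For each such equation, create a *block* with a variable $t_F$ for every boolean function $F$ of these bits, identifying $t_{x_i}$ with $x_i$. An assignment to the block is *honest* if $H(x)=0$ and $t_F=F(x)$ for all $F$. Include in $\mathcal C$ every clause of width at most three on the block that holds for all honest assignments. Each block has constant size.

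A polynomial in at most three block variables that vanishes on honest assignments is a linear combination of the $\overline C_i$. This applies to each of the following:

- $t_{\mathbf 1}-1$, where $\mathbf 1$ is the constant function;
- $t_{x_ix_j}-x_ix_j$;
- $t_{F+F'}-t_F-t_{F'}$, when $F$ and $F'$ have disjoint supports;
- $t_{[x=\sigma]}$, when $H(\sigma)\ne0$.

Modulo the span of these polynomials, $H$ equals $\sum_\sigma H(\sigma)t_{[x=\sigma]}$, which equals zero. So $H$ is a combination of the $\overline C_i$ of weight $O(1)$.

Let $Y_a=\sum_uz^a(u)$. The entries of the left side of (4) sum to $P_\gamma(Y)$, and those of the right side sum to zero. This proves the first assertion.

**Random assignments.** By (1) we may assume $\eta\le1/(10\Delta)$. Let $\mathbb T=\mathbb R/\mathbb Z$. In real expressions, its elements are represented in $[0,1)$. Given $f^a\in\mathbb T^E$ for $1\le a\le r$, and $\omega^\gamma\in\mathbb T^{E\times E}$ for each $\gamma$, we define an assignment. Put $f^0=0$ and suppress $\gamma$. Form the real vectors and matrices
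$$z^a=\partial f^a+y_a\delta_o,\qquad\beta=\sum\pm f^a(z^b)^\top,\qquad\alpha=\sum\pm y_a\delta_o(f^b)^\top,$$
$$g=\beta-\omega\partial^\top,\qquad h=\alpha+\partial\omega.$$
All entries have magnitude at most $5\Delta$. Round $z,g,h$ to the nearest integers, encode them, and set $t_F=F(x)$. With $\kappa=P_\gamma(y)$, the unrounded values satisfy
$$\zeta:=\sum\pm z^a(z^b)^\top=\partial\beta+\alpha\partial^\top+\kappa\delta_o\delta_o^\top=\partial g+h\partial^\top+\kappa\delta_o\delta_o^\top.\tag{5}$$

For each $v\in V$ we define a distribution $\mu_v$ on pairs $(f,\omega)$. Fix a path flow $\pi_v$ with $\partial\pi_v=\delta_o-\delta_v$. First choose the $f^a$ independently and uniformly subject to $z^a\equiv y_a\delta_v\pmod1$. This is possible, since $-y_a\pi_v$ is a solution. Then choose the matrices $\omega$ independently and uniformly subject to
$$\omega\partial^\top\equiv\beta\ \text{ outside column }v,\qquad\partial\omega\equiv-\alpha-\kappa\delta_o\pi_v^\top\ \text{ outside row }v.\tag{6}$$

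We check that (6) is solvable. Delete the index $v$ from $\partial$, $\beta$, $\alpha+\kappa\delta_o\pi_v^\top$ and $\zeta$, obtaining $\partial'$, $\beta'$, $\alpha'$ and $\zeta'$. By (5), $\partial'\beta'+\alpha'\partial'^\top=\zeta'$, which is an integer matrix. Path flows to $v$ give an integer matrix $s$ with $\partial's=\mathrm{Id}$. The matrix
$$\omega=\beta's^\top-s\alpha'+s\alpha'\partial'^\top s^\top$$
satisfies $\omega\partial'^\top=\beta'$ and $\partial'\omega=\zeta's^\top-\alpha'$, so it solves (6). The solutions form a coset of the compact group
$$W=\{\omega\in\mathbb T^{E\times E}:\ \partial\omega\equiv0,\ \omega\partial^\top\equiv0\}.$$
Each coordinate of $\omega$ is uniform in $\mathbb T$. Indeed, any two edges lie on cycles with flows $c,c'$, and $\theta\,c\,c'^\top\in W$ for all $\theta\in\mathbb T$.

Under $\mu_v$, the entries of $z^a$, $g$ and $h+\kappa\delta_o\pi_v^\top$ that are not indexed by $v$ are integers. Since $|\kappa|<1/2$, they are the rounded values of $z^a$, $g$ and $h$. By (5), the block of entry $(u,u')$ is honest whenever $v\notin\{u,u'\}$.

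Each boolean variable has a *home* $(u,u')$. For the bits of $z^a(u)$ it is $(u,u)$. For those of $g(e,u')$, take $u$ to be an endpoint of $e$, and symmetrically for $h(u,e')$. For the other variables it is the index of their block. A variable with home $(u,u')$ depends only on $f$ restricted to $E(\{u,u'\})$, and on at most $\Delta^2$ coordinates of one $\omega^\gamma$, all in $E(u)\times E(u')$.

For a set $S$ of at most $D$ variables, let $A$ be the set of edges touching their homes. Put $A^+=A\cup E(\mathrm{cl}(A))$, so that $|A^+|\le4\Delta^2D$. Call $v$ *far from $S$* if $v\notin\mathrm{cl}(A^+)$. At least three vertices are far from $S$. A vertex far from $S$ is far from all subsets of $S$, and it belongs to none of the homes of $S$.

**Claim 4.6.** *If $v$ and $v'$ are far from $S$, then the distributions of the variables in $S$ under $\mu_v$ and $\mu_{v'}$ have total variation distance at most $2\Delta^2D\eta$.*

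We finish the lemma before proving the claim. Define a linear functional $\mathcal L$ by $\mathcal L(\chi_S)=\mathbb E_{\mu_v}[\chi_S]$ for $|S|\le D$, using any $v$ far from $S$. Then $\mathcal L(1)=1$. Put $\tau=4\Delta^2D\eta$.

A conjunction $J$ on $S$ is a combination of weight 1 of parities of subsets of $S$. By the claim, $|\mathcal L(J)-\mathbb E_{\mu_v}[J]|\le\tau$ for every $v$ far from $S$. In particular $\mathcal L(J)\ge-\tau$. For a clause in block $(u,u')$, choosing a far vertex outside $\{u,u'\}$ gives $\mathcal L(\overline C_i)\le\tau$. If $\mathrm{viol}_{\mathcal C}-\varepsilon=\sum_J\lambda_JJ$ in degree $D$, then applying $\mathcal L$ and using (1) gives $\varepsilon\le m\tau+2^Dm\tau$. ∎

*Proof of Claim 4.6.* The vertices $v$ and $v'$ are connected in $G-A^+$. Adding $y_a$ times a path flow between them to each $f^a$ couples the two distributions of $f$ so that they agree on $A^+$.

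Let $U=\mathrm{cl}(A)$, and fix $u_0\notin U$. Let $R\in\mathbb Z^{E\times V}$ have as column $u$ a path flow with boundary $\delta_u-\delta_{u_0}$. For $u\notin U$, choose the path inside $G-A$. The rows of $R$ indexed by $A$ then vanish outside the columns in $U$.

Put $\Pi=\mathrm{Id}-R\partial$, so that $\partial\Pi=0$. The map $\omega\mapsto\Pi\omega\Pi^\top$ is a homomorphism into $W$ that fixes $W$ pointwise. Under $\mu_v$, the matrix $\Pi\omega\Pi^\top$ is therefore uniform in $W$ and independent of $f$. We have the identity
$$\omega=\Pi\omega\Pi^\top+R(\partial\omega)+(\omega\partial^\top)R^\top-R\partial(\omega\partial^\top)R^\top.$$
On $A\times A$, the last three terms use only rows of $\partial\omega$ and columns of $\omega\partial^\top$ that are indexed by $U$. Since $v\notin U$, equation (6) gives
$$\omega\equiv\Pi\omega\Pi^\top+\big(-R\alpha+\beta R^\top-R\partial\beta R^\top\big)-\kappa R\delta_o\pi_v^\top\qquad\text{on }A\times A.$$
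On $A\times A$, the bracket depends only on $f$ restricted to $A^+$. The last term is a fixed matrix with entries of magnitude at most $\eta$. The same formula holds for $v'$.

Using the same element of $W$ in both experiments, for each $\gamma$, we extend the coupling so that each coordinate in $A\times A$ differs by a fixed shift of at most $2\eta$ in $\mathbb T$. The variables in $S$ read at most $\Delta^2D$ such coordinates. Each is uniform, so its shift crosses the endpoint of $[0,1)$ with probability at most $2\eta$.

If no crossing occurs, the relevant entries of $g$ and $h$ differ by at most $2\Delta\eta$ between the two experiments. Each is within $\eta$ of an integer, so they round identically. The relevant entries of $z$ agree exactly. ∎

It remains to choose the equations. Each additional unit of degree allows us to raise a number to the power $L$.

*Proof of Theorem 1.4.* Let $k=d-2$. Use unknowns $y_{i,j}$ for $1\le i\le k$ and $1\le j\le L$, and write $y_{i,0}=1$. Apply Lemma 4.5 to the $kL+1$ basic polynomials
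$$2y_{1,j}-y_{1,j-1},\qquad y_{i,j}-y_{i,j-1}y_{i-1,L}\quad(i\ge2),\qquad y_{k,L}.$$
For a large enough constant $K$, the resulting formula has at most $n$ variables and clauses. At the point $\theta_{i,j}=2^{-jL^{i-1}}$, the last polynomial equals $2^{-B}$ and all the others vanish. This gives the upper bound on $\mathrm{mar}_D$.

We show by induction that $y_{i,j}-\theta_{i,j}=\sum_\gamma q_\gamma P_\gamma$, with multipliers of degree at most $i-1$ and total weight at most $4^{i-1}$. The case $j=0$ is trivial. For $i=1$, use
$$y_{1,j}-\theta_{1,j}=\tfrac12(2y_{1,j}-y_{1,j-1})+\tfrac12(y_{1,j-1}-\theta_{1,j-1}).$$
For $i\ge2$, put $\theta=\theta_{i-1,L}\le1/2$ and use
$$y_{i,j}-\theta_{i,j}=(y_{i,j}-y_{i,j-1}y_{i-1,L})+y_{i,j-1}(y_{i-1,L}-\theta)+\theta\,(y_{i,j-1}-\theta_{i,j-1}).$$
The multipliers have degree at most $i-1$, and their weight is at most $1+4^{i-2}+4^{i-1}/2\le4^{i-1}$.

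Hence $2^{-B}=y_{k,L}-(y_{k,L}-\theta_{k,L})$ is a combination of the $P_\gamma$ with multipliers of degree at most $d-3$ and weight at most $4^k$. Substitute the forms $Y$ and use the first assertion of Lemma 4.5. This gives $2^{-B}=\sum_iq_i\overline C_i$, where each $q_i$ has degree at most $d-3$ and weight $n^{O(d)}$. Lemma 3.1 gives the lower bound on $\mathrm{mar}_d$. ∎

### 4.3 Formulas with Narrow Resolution Refutations

We use the following result.

**Theorem 4.7** ([5, Theorem 1]). *There are $N$-variable CNF formulas, encoding the Sink-of-Dag principle, that have constant-width Resolution refutations but require coefficients of magnitude $\exp(N^{\Omega(1)})$ in Sherali-Adams refutations of degree $N^{o(1)}$.*

It follows that, for some fixed $\gamma>0$ and all large $N$, degree $N^\gamma$ forces a coefficient of magnitude at least $\exp(N^\gamma)$. Otherwise, letting $\gamma$ tend to zero along a subsequence would contradict the theorem. By (1), a degree-$D$ representation of $\mathrm{viol}-\varepsilon$ gives a refutation with coefficients at most $2^Dm/\varepsilon$.

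Discard the clauses not used by the Resolution refutation, pad with unused variables, and decrease $\gamma$. We obtain a constant $w_0$ and, for every large $N$, an $N$-variable formula $\mathcal C_N$ of width and Resolution width at most $w_0$ such that
$$\mathrm{mar}_{\lfloor N^\gamma\rfloor}(\mathcal C_N)\le2^{-N^\gamma}.\tag{7}$$

Following [15, 2], we substitute parities of fewer variables. Let $M\in\mathbb F_2^{N\times n}$ have at most $k$ ones per row. Define $\mathcal C_N\circ M$ by substituting $y=Mx$ into each clause. For each assignment to the relevant $x$-variables that falsifies the result, include one clause excluding that assignment. The new formula has width at most $kw_0$, and its violation count is $\mathrm{viol}_{\mathcal C_N}(Mx)$.

The next proof uses the map on parities from [6, 16]. We identify sets with vectors over $\mathbb F_2$.

**Lemma 4.8.** *If $kw_0\le D$, and $|M^\top S|\ge|S|$ whenever $|S|\le2D$, then $\mathrm{mar}_D(\mathcal C_N\circ M)\le\mathrm{mar}_{2D}(\mathcal C_N)$.*

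*Proof.* Define a linear map $\Phi$ on polynomials of degree at most $D$. It sends $\chi_T(x)$ to $\chi_S(y)$ if $T=M^\top S$ for some $|S|\le D$, and to zero otherwise. The hypothesis makes $S$ unique. The map fixes constants and sends $\mathrm{viol}_{\mathcal C_N\circ M}$ to $\mathrm{viol}_{\mathcal C_N}$. So it suffices to show that each conjunction $J$ of degree at most $D$ is sent to a non-negative function of at most $2D$ variables.

Let $J$ have variable set $T_0$, and let $a$ be an input that it accepts. Put $\mathcal S=\{S:|S|\le D,\ M^\top S\subseteq T_0\}$. For $S,S'\in\mathcal S$, the hypothesis gives $|S+S'|\le|M^\top(S+S')|\le D$. Thus $\mathcal S$ is a subgroup, and
$$\Phi(J)=2^{-|T_0|}\sum_{S\in\mathcal S}\chi_S(y+Ma)\ge0.$$
Each element of $\bigcup\mathcal S$ lies in half the members of $\mathcal S$. Hence $|\bigcup\mathcal S|\le2D$. ∎

*Proof of Theorem 1.5.* Put $D=\lfloor n^{1-\delta}\rfloor$, $k=\lfloor d/(w_0+1)\rfloor$ and $N=\lfloor n^{\delta k/12}\rfloor$. Choose $d_0$ so that $k\ge\max\{3,24/(\delta\gamma)\}$. For large $n$ we then have $kw_0\le D$ and $2D\le N^\gamma$.

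Let each row of $M$ be a sum of $k$ independent uniform unit vectors. If a sum of $s\le2D$ rows has fewer than $s$ ones, then more than $(k-1)s/2$ of its $ks$ draws repeat an earlier draw. For large $n$, this has probability at most
$$2^{ks}(2kD/n)^{(k-1)s/2}\le\big(2n^{-\delta(k-1)/6}\big)^s.$$
There are at most $N^s$ sets of $s$ rows, and $\sum_{s\ge1}(2n^{-\delta/12})^s<1$. So some $M$ satisfies the hypothesis of Lemma 4.8. By (7), $\mathrm{mar}_D(\mathcal C_N\circ M)\le2^{-N^\gamma}\le2^{-n^{cd}}$ for a suitable $c>0$.

Each step in the Resolution refutation of $\mathcal C_N$ involves at most $w_0+1$ variables. After substitution it becomes a valid implication on at most $k(w_0+1)\le d$ variables. Resolution with weakening derives this implication using only those variables, and weakening can be eliminated without increasing the width. Hence $\mathcal C_N\circ M$ has a refutation of width at most $d$. ∎

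The formula just constructed has $n^{\Theta(d)}$ clauses. The bound in Theorem 1.4, by contrast, can exceed every polynomial in the formula size. Trade-offs of that kind are called *truly supercritical* in [14].
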